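# Logical Circuits from a Network's Own Linear Pieces: An Exponential Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU classifier can be rewritten exactly as an AND/OR formula of linear classifiers. In the construction of Snyder and Vishwanath, these linear classifiers are indexed by *pairs* of activation patterns, so they include classifiers that the network never applies to any input. We ask whether a formula of comparable size can be built from the network's own local linear classifiers alone. In general it cannot. We construct networks with $n$ inputs whose two-level circuit has polynomial size once repetitions are removed, while every AND/OR formula over their own linear classifiers, of any depth, has $2^{\Omega(n/\log^4 n)}$ leaves. The exponent is optimal up to logarithmic factors. The same lower bound holds for max-min representations of piecewise linear functions with polynomially many convex pieces, and for formulas describing a polyhedral solid by its face halfspaces.

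## 1 Introduction

Deep ReLU networks are often explained locally. Near a typical input the network is an affine function, whose coefficients can be displayed and inspected. A global explanation must also say how these local linear classifiers fit together.

Snyder and Vishwanath (2020) give an exact global explanation: a logical circuit whose inputs, called atoms, are linear classifiers. Each atom comes from running one activation pattern along the positive paths of the network and another along the negative paths. When the patterns coincide, the atom is a local linear classifier of the network. When they differ, it may describe the network's behavior nowhere.

Since the atoms are what a reader is asked to interpret, one would like to use only the first kind. This is always possible, and we determine its worst-case cost up to logarithmic factors in the exponent.

The contributions are as follows.

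1. We prove that restricting to the network's own atoms can turn a two-level circuit of polynomial size into a formula of size $2^{n^{1-o(1)}}$, however many AND/OR alternations are allowed.
2. We obtain exponential lower bounds for lattice representations of piecewise linear functions and for formulas in constructive solid geometry.
3. We give a method for embedding a hard two-party search problem in a difference of two max-affine functions with few terms.

## 2 Setting and Notation

Let $\mathcal N$ be a fully connected ReLU network on $[0,1]^n$, with classifier $[\mathcal N(z)\ge0]$. Write $R(u)=\max\{0,u\}$. The *state* $\sigma(z)$ records which hidden neurons have positive pre-activation, and $\bar\Sigma$ is the set of states that occur.

Split each weight matrix into positive and negative parts, $A^{(l)}=A^{(l)}_+-A^{(l)}_-$. For states $\mu,\tau$, with layer components read as diagonal matrices, set $P^{(0)}=b^{(0)}+A^{(0)}z$ and
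$$P^{(l)}(\mu,\tau,z)=b^{(l)}+A^{(l)}_+\mu^lP^{(l-1)}(\mu,\tau,z)-A^{(l)}_-\tau^lP^{(l-1)}(\tau,\mu,z).$$
The last of these, $P$, is the *net operand*. Snyder and Vishwanath (2020, Lemma 1 and Theorem 5) show that $P(\sigma(z),\sigma(z),z)=\mathcal N(z)$ and
$$[\mathcal N(z)\ge0]\iff\bigvee_{\mu\in\bar\Sigma}\ \bigwedge_{\tau\in\bar\Sigma}\ [P(\mu,\tau,z)\ge0].\tag{1}$$

View $P$ as a matrix of affine functions. Deleting repeated rows and columns does not change the value of (1). We call the result the *reduced circuit*.

A *native atom* is a classifier $[P(\sigma,\sigma,z)\ge0]$ with $\sigma\in\bar\Sigma$. A *native formula* is a tree of AND and OR gates, of any depth and fan-in, whose leaves are native atoms or constants. As in (1), there are no negations.

## 3 Lessons From a Small Example

### 3.1 Posing the Question

Take $\mathcal N(z)=R(3z-1)-R(3z-2)-\tfrac12$, whose classifier is $[z\ge\frac12]$. Its reduced matrix is
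$$\begin{pmatrix}-\frac12&\frac32-3z\\[2pt] 3z-\frac32&\frac12\end{pmatrix}.$$
The upper right entry is not native. It decreases with $z$, although the network never does. Here it is easy to discard, and a standard argument shows that native atoms always suffice.

**Proposition 1.** *A network with $n$ inputs and $M$ distinct native atoms has a native formula for its classifier with at most $M(M+1)^n$ leaves.*

This bound is exponential in the dimension even when the reduced circuit is small. Hence our question:

> If the reduced circuit has polynomial size, must there be a native formula of polynomial size?

### 3.2 Why Convexity Gets in the Way

It is easy to make native formulas large. Take a hard monotone Boolean function and replace AND and OR by min and max. However, nothing makes circuit (1) small for the resulting network.

We need a function with few convex pieces. It must be defined on the whole convex hull of the hard inputs, and a piece created anywhere in that hull becomes an atom that a formula may use. One badly placed piece can separate all the hard inputs at once. The main task is therefore to handle *mixtures* of hard inputs using few pieces, none of which is too informative.

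## 4 The Price of Native Explanations

**Theorem 1.** *There is a constant $c>0$ such that, for every sufficiently large $n$, some ReLU network on $[0,1]^n$ has the following properties.*

1. *It has width $n+2$ and fewer than $n^6$ hidden layers.*
2. *Its reduced circuit has at most $n^6$ rows and $n^6$ columns.*
3. *Every native formula for its classifier has at least $2^{cn/\log^4n}$ leaves.*

*Part 3 holds even for formulas that need only agree with the network on a certain finite, linearly separable data set.*

By Proposition 1, every network satisfying part 2 has a native formula with $2^{O(n\log n)}$ leaves. The worst case among these networks is therefore $2^{n^{1\pm o(1)}}$.

The result can also be stated without networks. A *linear component* of a piecewise linear function is an affine function that agrees with it on a nonempty open set.

**Corollary 1.** *For every sufficiently large $n$:*

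1. *Some continuous $f:\mathbb R^n\to\mathbb R$ is affine on each cell of a partition into $n^{O(1)}$ convex polyhedra, yet every max-min formula for $f$ in its linear components has at least $2^{cn/\log^4n}$ leaves.*
2. *Some polyhedral solid in $\mathbb R^{n+1}$, homeomorphic to a ball and bounded by $n^{O(1)}$ convex polytopes, requires that many leaves in every union-intersection formula over its inward face halfspaces.*

## 5 A Theory of Native Atoms as Local Certificates

We define a search problem that is hard for formulas. We then build a network whose native atoms separate two data points only by exhibiting a solution to that problem. All proofs are in the Appendix.

### 5.1 Pebbling and Faults: Notation and Technique

In the pebble game on a directed acyclic graph, a node may receive a pebble when all its predecessors hold one, and pebbles may be removed at any time. We use the following result.

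**Theorem (Paul, Tarjan and Celoni, 1977).** *There is $c_0>0$ such that, for every large $r$, some directed acyclic graph with $r$ nodes and in-degree at most two has a node $o$ that cannot be pebbled using at most $\kappa=\lfloor c_0r/\log r\rfloor$ pebbles.*

Fix this graph and number its nodes $1,\dots,r$ in topological order. Let $k$ be the least integer with $(2/3)^k\le\kappa/(8r)$, and put
$$\Gamma=\mathbb Z_3^k,\qquad w=|\Gamma|\le(12r/\kappa)^3=O(\log^3r).$$
Call $(a,b)\in\Gamma^2$ *forbidden* if $b_i-a_i=2$ in some coordinate $i$. Then
$$a\ne b\quad\Longrightarrow\quad(a,b)\text{ or }(b,a)\text{ is forbidden.}\tag{2}$$

Two labelings $p,q\in\Gamma^r$ can have three kinds of *fault*:

- **F1 at $v$:** the pair $(p_v,q_v)$ is forbidden.
- **F2 at $v$:** $p_u=q_u$ for every predecessor $u$ of $v$, but $p_v\ne q_v$.
- **F3:** $p_o=q_o$.

A rectangle, meaning a product set in $\Gamma^r\times\Gamma^r$, is *faulty* if one fault is shared by all its pairs. Empty rectangles count as faulty.

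Faults F2 and F3 already cover every pair. Fault F1 is there to handle mixtures. By (2), two distributions on $\Gamma$ with the same support either are the same point mass or contain a forbidden pair. This will let us replace "both are the same point mass" by a convex condition. The next lemma shows that the added faults leave the problem hard.

**Lemma 1.** *Every partition of $\Gamma^r\times\Gamma^r$ into faulty rectangles has at least $2^\kappa$ parts.*

### 5.2 Building the Network

Use coordinates $z=(x,y,t)$, where $x,y\in\mathbb R^{[r]\times\Gamma}$ and $t\in\mathbb R$. Let $e_p$ be the one-hot encoding of $p$, so $(e_p)_{v,a}=[p_v=a]$. The positive and negative data points are
$$z_p^+=(e_p,0,0),\qquad z_q^-=(0,e_q,1).$$
They are separated by $t=\frac12$ and lie in the polytope
$$J=\Big\{z:\ x,y\ge0,\quad \sum_ax_{v,a}=1-t,\quad\sum_ay_{v,a}=t\quad\text{for all }v\Big\}.$$
Let $J_0=J\cap\{\frac13\le t\le\frac23\}$. We need three notions.

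- An affine function $\ell$ is *sound* if $\{p:\ell(z_p^+)>0\}\times\{q:\ell(z_q^-)<0\}$ is faulty.
- A *splitter* is an affine function that is positive at every $z_q^-$, or negative at every $z_p^+$. Splitters and constants are sound, because their rectangles are empty.
- A *witness* is a pair of linear forms $\alpha(x),\beta(y)$ for which $\{p:\alpha(e_p)>0\}\times\{q:\beta(e_q)>0\}$ is faulty.

A *splitter tree* is a binary tree with a splitter at each inner node. The root has cell $J_0$. A node with cell $C$ and splitter $T$ has left child $C\cap\{T\le0\}$ and right child $C\cap\{T\ge0\}$. Put $\varepsilon=\frac12(100w)^{-r}$.

**Lemma 2.** *There is a splitter tree with $O(rw^4)$ leaves in which every leaf has a witness satisfying $\varepsilon\le\alpha,\beta\le1$ throughout its cell.*

A *max-difference* is a pair of finite lists of affine functions $(g_i),(h_j)$, representing
$$F=\max_ig_i-\max_jh_j.$$
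Its *size* is the total number of terms. The difference $g_i-h_j$ is *active* at $z$ if both terms are maximal in their lists at $z$, with ties allowed. We say $F$ is *sound on a set* if every difference active at some point of that set is sound.

At a leaf we would like to use a function decreasing in $t$, but such a function can separate all the data. The next lemma imitates it by a fine sawtooth with sound pieces.

**Lemma 3.** *Let $(\alpha,\beta)$ be a witness, $1\le\lambda\le1.1$ and $0<\delta<1$. There is a max-difference $F$ of size $O(\delta^{-2}\log^2(1/\varepsilon))$ that is sound on $J\cap\{\varepsilon\le\alpha,\beta\le1\}$ and satisfies*
$$\big|F-\lambda(2-t)+(1+t)\big|\le3\delta\quad\text{on }J.$$

The leaves can then be joined at additive cost.

**Lemma 4.** *Let $C$ be compact and $T$ a splitter. Suppose the max-differences $F_0,F_1$ are sound on $C\cap\{T\le0\}$ and $C\cap\{T\ge0\}$, respectively, and $F_0<F_1$ on $C\cap\{T=0\}$. Form $F$ by adding $KT$ to every term of $F_1$ and concatenating its two lists with those of $F_0$. For all sufficiently large $K$:*

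1. *$F$ lies between $F_0$ and $F_1$ everywhere.*
2. *$F=F_0$ on any prescribed compact subset of $\{T<0\}$, and $F=F_1$ on any prescribed compact subset of $\{T>0\}$.*
3. *$F$ is sound on $C$.*

Lemmas 2–4 give the function we need.

**Theorem 2.** *There is a max-difference $F$ of size $r^5(\log r)^{O(1)}$ that is sound on $[-1,2]^{2rw+1}$ and has $F(z_p^+)=\frac1{10}$ and $F(z_q^-)=-\frac1{10}$ for all $p,q$.*

It remains to identify its differences with the entries of a net operand.

**Lemma 5.** *On $[0,1]^n$, a max-difference with $m\ge2$ terms in each list is computed by a ReLU network of width $n+2$ with $m-1$ hidden layers, for which*
$$P(\mu,\tau,\cdot)=g_{i(\mu)}-h_{j(\tau)}\qquad(\mu,\tau\in\bar\Sigma).$$
*Moreover, $P(\sigma(z),\sigma(z),\cdot)$ is active at $z$.*

## 6 Related Work

Continuous piecewise linear functions on convex domains are max-min formulas in their linear components (Tarela and Martínez, 1999; Ovchinnikov, 2002). Proposition 1 is the classifier version of that fact. Preto and Finger (2026) work with efficient representations under an explicit compatibility hypothesis on the regions.

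Algorithm 1 of Chen, Garudadri and Rao (2022) proposes a formula of quadratic size for arbitrary convex pieces. For each piece it takes the minimum of the components that dominate the function there, and then maximizes over pieces. This recipe can fail. For $\min\{0,|z_1|+|z_2|-1\}$, only the zero component dominates on the piece $\{z_2\le-1\}$, so the output is nowhere negative. Corollary 1 shows that no choice of pieces or nesting yields polynomial size in general. It does not contradict their bound on the number of neurons, since a network may use other affine functions.

In solid modeling, Dobkin, Guibas, Hershberger and Snoeyink (1988) show that a simple polygon has a monotone formula using each side once, and that this can fail in three dimensions. Paterson and Yao (1990) obtain quadratic formulas in three dimensions. We are not aware of an earlier exponential lower bound for formulas of unrestricted depth, for either functions or solids with polynomially many convex pieces.

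The passage from formulas to rectangles follows Karchmer and Wigderson (1990), and the rank method is Razborov's (1990). The closest technical predecessor is de Rezende et al. (2020), which builds on Pitassi and Robere (2018). They use rank and reversible pebbling to prove hardness of the search problem with faults F2 and F3. Lemma 1 adapts their method by replacing the all-ones matrix with a low-rank matrix that vanishes on forbidden pairs. Matrices with zero pattern (2), and their tensor powers, are familiar from comparisons of rank with fooling sets (Dietzfelbinger, Hromkovič and Schnitger, 1996). The new ingredients here are the use of that pattern to control convex mixtures and the geometric realization in Lemmas 2–4.

## 7 Conclusions

The off-diagonal entries of the net operand can be essential to a short explanation. There are networks with a small two-level circuit for which every formula over the linear classifiers they actually use is exponentially large.

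This is a worst-case result. The weights span many scales, and we make no claim that training produces them. Two questions remain open. The first is whether a comparable gap holds for native *circuits*, which may reuse intermediate results. The second is whether an exponential gap holds when the number of states $|\bar\Sigma|$ is polynomial, since we bound only the number of distinct rows and columns.

## Appendix: Supporting Proofs

### A.1 Native Atoms Suffice (Proposition 1)

Suppose $\mathcal N(z)\ge0>\mathcal N(z')$. Let $z_0$ be the last zero of $\mathcal N$ on the segment from $z$ to $z'$. On a short open interval after $z_0$, the state is a constant $\sigma$. The affine function $P(\sigma,\sigma,\cdot)$ is negative on that interval and vanishes at $z_0$. Its atom is therefore true at $z$ and false at $z'$.

For each positively classified $z$, take the AND of all native atoms true at $z$. This term accepts $z$ and rejects every negatively classified point. The OR of the distinct terms computes the classifier. There are at most $\sum_{i\le n}\binom Mi\le(M+1)^n$ terms, by the usual bound on the patterns of $M$ halfspaces. ∎

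### A.2 The Rank Bound (Lemma 1)

Define real $\Gamma\times\Gamma$ matrices
$$E=\begin{pmatrix}1&-1&0\\0&1&-1\\-1&0&1\end{pmatrix}^{\otimes k},\qquad Z=I-E.$$
Then $\operatorname{rank}E=2^k=\theta w$, where $\theta=(2/3)^k$. Both matrices vanish on forbidden pairs, and $Z$ also vanishes on the diagonal.

Starting from the empty set of nodes, allow a node to be inserted or deleted whenever all its predecessors are present. Let $\mathcal R$ consist of the sets reachable without ever exceeding size $\kappa$. These are legal pebbling moves, so no member of $\mathcal R$ contains $o$. Put
$$W=\sum_{S\in\mathcal R}W_S,\qquad W_S(p,q)=\prod_{v\in S}E(p_v,q_v)\prod_{v\notin S}Z(p_v,q_v).$$
On $(\ker E)^{\otimes r}$, the matrix $W_\emptyset$ acts as the identity and every other $W_S$ acts as zero. Hence
$$\operatorname{rank}W\ge(1-\theta)^rw^r.\tag{3}$$

Now restrict $W$ to a faulty rectangle. For F1, every $W_S$ vanishes. For F3, every $W_S$ contains the factor $Z(p_o,q_o)=0$.

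For F2 at $v$, the term $W_S$ vanishes unless $S$ contains all predecessors of $v$. Pair the remaining members of $\mathcal R$ by inserting or deleting $v$. Each pair sums to zero, since $(E+Z)(p_v,q_v)=0$. A set is unpaired only if inserting $v$ would exceed the size limit, so unpaired sets have size $\kappa$.

Since $\operatorname{rank}W_S\le\theta^{|S|}w^r$, every faulty rectangle has rank at most $\binom r\kappa\theta^\kappa w^r$. Rank is subadditive over a partition. By (3) and $\theta\le\kappa/(8r)$, the number of parts is at least
$$\frac{(1-\theta)^r}{\binom r\kappa\theta^\kappa}\ \ge\ e^{-2\theta r}\Big(\frac{\kappa}{er\theta}\Big)^\kappa\ \ge\ \big(8e^{-5/4}\big)^\kappa\ \ge\ 2^\kappa.\qquad∎$$

### A.3 The Splitter Tree (Lemma 2)

Put $\varepsilon_v=(100w)^{v-r-1}$, so that $2\varepsilon=\varepsilon_1\le\varepsilon_v\le1/(100w)$. Every query below is the sign of a function of one of the forms
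$$4y_{v,a}-x_{v,a}+\varepsilon_v,\qquad y_{v,a}-4x_{v,a}-\varepsilon_v,\qquad\gamma-x_{v,a}\quad(\gamma>0).$$
The first and third are positive at every $z_q^-$, and the second is negative at every $z_p^+$. All are splitters. We use only weak inequalities, so the conclusions hold on closed cells.

**Step 1.** For $v=1,\dots,r$ in order, and for each $a\in\Gamma$, check
$$x_{v,a}\le4y_{v,a}+\varepsilon_v\qquad\text{and}\qquad y_{v,a}\le4x_{v,a}+\varepsilon_v.$$
Stop at the first failure. If it occurs at $(v,a)$, let $U$ be the set of predecessors of $v$. If there is no failure, let $U=\{o\}$. Every $u\in U$ has passed all its checks, so for every $b\in\Gamma$,
$$x_{u,b}\ge5\varepsilon_u\Rightarrow y_{u,b}\ge\varepsilon_u,\qquad x_{u,b}\le5\varepsilon_u\Rightarrow y_{u,b}\le21\varepsilon_u.\tag{4}$$

**Step 2.** For each $u\in U$, scan $\Gamma$ for a value $b_u$ with $x_{u,b_u}\ge1/(3w)$. The coordinates sum to at least $\frac13$, so the last value needs no query. By (4), both $x_{u,b_u}$ and $y_{u,b_u}$ are at least $\varepsilon_u$.

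If Step 1 had no failure, output $(x_{o,b_o},y_{o,b_o})$. This is a witness for F3.

**Step 3.** Otherwise, look for $u\in U$ and $b\ne b_u$ with $x_{u,b}\ge5\varepsilon_u$. If one is found, then $y_{u,b}\ge\varepsilon_u$. By (2), one of
$$(x_{u,b},\,y_{u,b_u}),\qquad(x_{u,b_u},\,y_{u,b})$$
is a witness for F1. Output it.

**Step 4.** If none is found, define
$$\bar x=\sum_{u\in U}\sum_{b\ne b_u}x_{u,b},\qquad\bar y=\sum_{u\in U}\sum_{b\ne b_u}y_{u,b}.$$
By (4) and $\varepsilon_u\le\varepsilon_v/(100w)$, both are at most $0.42\,\varepsilon_v$.

Suppose the failure in Step 1 was $x_{v,a}\ge4y_{v,a}+\varepsilon_v$. Then $x_{v,a}\ge\varepsilon_v$. Also $y_{v,a}\le\frac16$, because $x_{v,a}\le\frac23$, and so $\sum_{b\ne a}y_{v,b}\ge\frac16$. Output
$$\alpha=x_{v,a}-\bar x,\qquad\beta=\sum_{b\ne a}y_{v,b}-\bar y.$$
Both are at least $\varepsilon_v/2$ on the cell. If $\alpha(e_p)>0$ and $\beta(e_q)>0$, then $p_u=b_u=q_u$ for all $u\in U$, while $p_v=a\ne q_v$. So this is a witness for F2. For the other kind of failure, the symmetric choice $\alpha=\sum_{b\ne a}x_{v,b}-\bar x$, $\beta=y_{v,a}-\bar y$ works.

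Every form that is output is at most $1$ on $J$. The tree has at most $(2rw+1)\cdot w^2\cdot2w$ leaves. ∎

### A.4 The Sawtooth (Lemma 3)

Write $X=2-t$ and $Y=1+t$. Both lie in $[1,2]$ on $J$. Let $a_j=\frac\varepsilon4(1+\delta)^j$, and let $s$ be the least index with $a_s>1$. Then $s=O(\delta^{-1}\log(1/\varepsilon))$.

For $K>0$, define $\phi_K=1$ outside $[a_0,a_s]$, and
$$\phi_K(\rho)=\min\{\rho/a_j,\ 1+K(a_{j+1}-\rho)\}\qquad\text{on }[a_j,a_{j+1}].$$
This function is continuous, has $O(s)$ pieces, and takes values in $[1,1+\delta]$. Call the two displayed expressions its *rising* and *falling* pieces. On $J$, set
$$F=\lambda X\,\phi_{K_1}(\alpha/X)-Y\phi_{K_2}(\beta/Y).$$
The approximation bound follows from $1\le\phi_K\le1+\delta$.

Write $\phi_K=\phi_K^+-\phi_K^-$, where $\phi_K^\pm$ are convex, piecewise linear, and have no common breakpoint. Each is the maximum of its $O(s)$ pieces. Under $\phi\mapsto X\phi(\alpha/X)$, a piece $u\rho+v$ becomes the affine function $u\alpha+vX$. Thus on $J$ each of
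$$\lambda X\phi_{K_1}^+(\alpha/X)+Y\phi_{K_2}^-(\beta/Y),\qquad\lambda X\phi_{K_1}^-(\alpha/X)+Y\phi_{K_2}^+(\beta/Y)$$
is a maximum of $O(s^2)$ affine terms. These are our two lists.

A term is maximal exactly when both its summands are. Since $\phi_K^\pm$ share no breakpoint, the difference of pieces maximal at $\rho$ agrees with $\phi_K$ on at least one side of $\rho$.

If $\varepsilon\le\alpha,\beta\le1$, then $\alpha/X$ and $\beta/Y$ lie strictly between $a_0$ and $a_s$. An active difference therefore uses a rising or falling piece of each sawtooth. There are three cases.

- *Both rise.* The difference is $\lambda\alpha/a_i-\beta/a_j$. Its rectangle is that of the witness, so it is sound.
- *The first rises and the second falls.* Its value at $z_p^+$ is $\lambda\alpha(e_p)/a_i-1-K_2a_{j+1}$. Choose $K_2$ so that all these values are negative.
- *The first falls.* Its value at $z_q^-$ is $\lambda(1+K_1a_{i+1})$ minus a quantity independent of $K_1$. With $K_2$ fixed, choose $K_1$ so that all these values are positive.

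In the last two cases the difference is a splitter, hence sound. ∎

### A.5 Gluing (Lemma 4)

Write $F_i=G_i-H_i$, where $G_i,H_i$ are the maxima of its lists. Then
$$F=\max\{G_0,G_1+KT\}-\max\{H_0,H_1+KT\}.$$
Substituting $G_i=H_i+F_i$ proves part 1. Part 2 holds because $G_0-G_1$ and $H_0-H_1$ are bounded on compact sets.

For part 3, note that each difference is active on a closed set. The set of points where a max-difference is sound is therefore open. By compactness, there is $\eta>0$ such that

- $F_0$ is sound on $C\cap\{T\le\eta\}$,
- $F_1$ is sound on $C\cap\{T\ge-\eta\}$, and
- $F_0<F_1$ on $C\cap\{|T|\le\eta\}$.

Take $K\eta$ larger than $|G_0-G_1|$ and $|H_0-H_1|$ on $C$. Within $C$, a term from $F_0$ can then be maximal only where $T\le\eta$, and a term from $F_1$ only where $T\ge-\eta$.

Consider a difference active at $z\in C$. If both terms come from the same $F_i$, it is active for $F_i$ at $z$ and is sound. Otherwise $|T(z)|\le\eta$, so $F_0(z)<F_1(z)$.

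If the first term came from $F_0$ and the second from $F_1$, then at $z$ we would have $G_0\ge G_1+KT$ and $H_1+KT\ge H_0$. Adding gives $F_0(z)\ge F_1(z)$, a contradiction.

So the first term comes from $F_1$ and the second from $F_0$. The difference is $KT$ plus one of finitely many affine functions independent of $K$. For large $K$, all such functions are splitters. ∎

### A.6 Assembly (Theorem 2)

**The middle slab.** Number the leaves of the tree in Lemma 2 from left to right as $1,\dots,L$. At leaf $i$, apply Lemma 3 with
$$\lambda_i=1+\frac{i}{10L},\qquad\delta=\frac1{100L}.$$
The resulting function $F^{(i)}$ is sound on the leaf's cell. On $J$ we have
$$F^{(i+1)}-F^{(i)}\ge\frac1{10L}-6\delta>0.$$
Also on $J$, we have $F^{(i)}\ge\frac13-3\delta>\frac1{10}$ at $t=\frac13$, and $F^{(i)}\le-\frac15+3\delta<-\frac1{10}$ at $t=\frac23$.

Apply Lemma 4 from the leaves upward. By part 1, the function at a node lies, on $J$, between the functions at its leftmost and rightmost leaves. The required inequality $F_0<F_1$ therefore holds at every step. At the root we obtain $F$, sound on $J_0$, with $F>\frac1{10}$ on $J\cap\{t=\frac13\}$ and $F<-\frac1{10}$ on $J\cap\{t=\frac23\}$.

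**The rest of $J$.** Apply Lemma 4 with
$$C=J\cap\{t\ge\tfrac13\},\qquad T=t-\tfrac23,\qquad F_0=F,\qquad F_1=-\tfrac1{10},$$
using part 2 to preserve the values on $J\cap\{t=\frac13\}$. Call the result $F$ again, and apply the lemma with
$$C=J,\qquad T=t-\tfrac13,\qquad F_0=\tfrac1{10},\qquad F_1=F.$$
The new $F$ is sound on $J$. By part 2 it has the required values at the data points.

**The cube.** Let $\Omega=[-1,2]^{2rw+1}$, and describe $J$ by $O(rw)$ affine inequalities $c_i\ge0$. By openness and compactness, $F$ is sound on $\Omega\cap\bigcap_i\{c_i+\eta\ge0\}$ for some $\eta>0$.

Each $c_i+\eta$ is positive at all data points, so it is a splitter. Remove these constraints one at a time using Lemma 4. At each step, take $T=c_i+\eta$, let $C$ be the part of $\Omega$ satisfying the other remaining constraints, let $F_1$ be the current function, and let $F_0$ be a constant below $\min_\Omega F_1$. Part 2 preserves the values at the data points. The final function is sound on $\Omega$.

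Sizes add under gluing, so the total size is
$$O\big(L^3\log^2(1/\varepsilon)+rw\big)=r^5(\log r)^{O(1)}.\qquad∎$$

### A.7 The Network (Lemma 5)

In each hidden layer, $n$ neurons carry $z+\mathbf 1$. They are on in every state. Layer $l$ has two more neurons, with pre-activations $u_l$ and $v_l$. Set
$$u_1=g_1-g_2,\qquad u_l=R(u_{l-1})+g_l-g_{l+1},$$
and define $v_l$ in the same way from the $h_j$. By induction, $g_{l+1}+R(u_l)=\max_{i\le l+1}g_i$. The output is
$$g_m+R(u_{m-1})-h_m-R(v_{m-1})=F.$$

In the net operand, the carrying neurons equal $z+\mathbf 1$ for either order of $\mu,\tau$. The weights along both chains are $+1$, and the chains enter the output with signs $+$ and $-$. So $P(\mu,\tau,\cdot)$ is obtained by gating the first chain with $\mu$ and the second with $\tau$.

The first chain telescopes to $g_{i(\mu)}$, where $i(\mu)-1$ is the last layer in which its neuron is off, and $i(\mu)=1$ if there is no such layer. The second telescopes to $h_{j(\tau)}$. For $\mu=\tau=\sigma(z)$, each chain takes its true value at $z$, so both terms are maximal there. ∎

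### A.8 The Lower Bound (Theorem 1)

Choose $r=\Theta(n/\log^3n)$ with $2rw+1\le n$, and pad the data with zero coordinates. Take $F$ from Theorem 2 and add $(2t-1)/20$ to every term of its first list. This does not change which terms are maximal. Now $F(z_p^+)=\frac1{20}$ and $F(z_q^-)=-\frac1{20}$.

Every difference has been lowered at the positive data points and raised at the negative ones. By soundness, each difference $\ell$ active somewhere in the cube now has the property that
$$\{p:\ell(z_p^+)\ge0\}\times\{q:\ell(z_q^-)<0\}\quad\text{is faulty.}\tag{5}$$

Rescale $[-1,2]^n$ to $[0,1]^n$, repeat terms to equalize the lists, and apply Lemma 5. For large $n$ the lists have length at most $n^6$, which proves parts 1 and 2. Every native atom satisfies (5), as do the constants.

Take any formula over atoms satisfying (5) that accepts all $z_p^+$ and rejects all $z_q^-$. Assign $\Gamma^r\times\Gamma^r$ to its root. At an OR gate, divide the rows $p$ according to the first child that accepts $z_p^+$. At an AND gate, divide the columns $q$ according to the first child that rejects $z_q^-$.

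Every node then accepts the rows and rejects the columns of its rectangle. The leaf rectangles partition $\Gamma^r\times\Gamma^r$, and they are faulty by (5). Lemma 1 gives at least $2^\kappa$ leaves, where $\kappa=\Omega(n/\log^4n)$. ∎

### A.9 Functions and Solids (Corollary 1)

Use the rescaled $F$ from A.8, whose data points lie in $[\frac13,\frac23]^n$. On $\mathbb R^n$, define
$$B(z)=\min_i\min\{6z_i-1,\ 5-6z_i\},\qquad f=\max\{-1,\min\{F,B\}\}.$$
Then $f=-1$ outside the unit cube, and $f=F$ at the data points. Subdivide space by the maximal terms of $F$, the minimal term of $B$, and the two remaining comparisons. This gives $O(n^{13})$ convex cells on which $f$ is affine.

Each linear component of $f$ is the constant $-1$, a term of $B$, or a difference active in the cube. The terms of $B$ are positive at all data points, so every component satisfies (5). Replacing max by OR, min by AND, and each leaf $\ell$ by $[\ell\ge0]$ turns a max-min formula for $f$ into a formula covered by A.8. This proves part 1.

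For part 2, take the solid
$$\{(z,s):z\in[0,1]^n,\ -2\le s\le f(z)\}.$$
It is homeomorphic to a cube, and its boundary is a union of $O(n^{14})$ convex polytopes. Its inward face halfspaces are $s\ge-2$, the sides of the cube, and $s\le\ell(z)$ for components $\ell$ of $f$. Setting $s=0$ in a formula for the solid gives a formula that separates the data using only atoms satisfying (5). The bound from A.8 applies. ∎
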